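# Component-Wise Federated Averaging under Partial Participation: An Exact Divergence Threshold for Random Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task and multi-modal federated learning (FL), each client holds only some blocks of the server model, and the server averages each block over the sampled clients that hold it. This rule has convergence guarantees under full participation, but it is usually run with a few clients per round. We show that it can then diverge on noiseless linear regression with Gaussian features, under every standard diminishing step size schedule. We also locate the exact boundary in high dimensions. It is given by a number $\rho_*$, computed from a fixed-point equation with one unknown per client and per block. With high probability over the data, the training loss tends to zero if $\rho_*<1$, and to infinity from almost every initialization if $\rho_*>1$. Unless the expected aggregation weights factor into a client term times a block term, divergence occurs on an open set around the interpolation threshold. Finally, we characterize the architectures for which this factorization always holds.

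## 1 Introduction

Federated learning trains a shared model by alternating local updates with averaging at a server [17]. When clients differ in their modalities and tasks, they also differ in the parameters they hold. A client may have an image encoder but no text encoder, and only a few of the task decoders [6]. The usual response is *component-wise* averaging, in which each block is averaged over those clients of the current round that hold it [8, 15, 18].

Lee et al. [15] build their personalization method, TAP, on this server rule. Both stages of TAP draw on the server model, first as a source of replacement parameters and then as a teacher. They give a convergence bound for the server model under full participation. Their main experiments aggregate two of thirty clients per round.

**Challenges:** Under partial participation, a client's weight in a block depends on which other owners of that block were sampled. Two blocks can therefore disagree, even on average, about the relative importance of the same two clients. The expected update is then in general not a rescaled gradient of any weighted sum of the losses, so a descent argument has no objective to work with. For least squares, it is a non-normal matrix whose eigenvalues may lie in either half-plane. This leads to our question: *Does the component-wise server model still converge on ordinary data when only some clients are sampled, and if not, exactly when does it fail?*

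### 1.1 Contributions

We answer this question for Gaussian least squares with a common ground truth. The data are not adversarial, and a single model fits every client perfectly.

- We determine the boundary between convergence and divergence for every connected ownership pattern, i.i.d. participation law, and ratio of sample sizes to block dimensions (Theorem 3.4). Beyond the boundary, a positive fraction of all eigenvalues are unstable.
- We show that any disagreement among the blocks about the client weights causes divergence near the interpolation threshold (Theorem 4.1).
- We prove that disagreement is always absent exactly when the ownership graph, with duplicate blocks merged, is a tree (Theorem 4.2). On every other architecture, sampling one client or all clients converges, while each cohort size in between diverges on an open set of problem sizes.

## 2 Related Work

**Submodel and Block-Wise FL:** Convergence guarantees are available under full participation [15], for reduced models under coverage conditions [21], and for FedSubAvg [9], which rescales each parameter by a deterministic factor. FedPLT [8] weights the clients that train a block by their dataset sizes, and its guarantee assumes that the masked gradients are positively aligned. These results give sufficient conditions for convergence. To our knowledge, no earlier work proves divergence of component-wise averaging on random data or gives a matching threshold.

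**Objective Inconsistency:** When all clients hold the same model, unequal local work [20] or unequal availability [19] changes the weights in the objective that FedAvg minimizes. This is harmless if the clients share a minimizer. The failure studied here occurs despite a shared minimizer. In tomography, it is likewise known that subset-dependent diagonal scalings can prevent convergence to the optimum [1].

**Non-Hermitian Random Matrices:** Akemann, Byun and Kang [3] find the limiting spectrum for a product of two correlated complex Gaussian matrices without block structure. Erdős, Krüger and Renfrew [10] confine the spectrum of elliptic-type matrices by a spectral radius condition, and our criterion has the same form. Our matrix has zero blocks and perfectly correlated transposed entries, and we must also prove that eigenvalues are *present* when the criterion fails. This usually requires bounds on small singular values, as in [7]. We use a second-moment expansion of the determinant instead. It builds on the link between determinants and matching polynomials [12, 13] and on regularized determinants [11].

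## 3 Setup and Convergence Analysis

### 3.1 Component-Wise Averaging with Sampled Clients

There are $K$ clients, indexed by $i$, and $R$ parameter blocks, indexed by $r$. They are the vertices of the bipartite *ownership graph* $\mathcal G$, in which $i\sim r$ if client $i$ holds block $r$. We write $C_r$ for the set of owners of $r$, and $u,v$ for vertices of either kind. We assume that $\mathcal G$ is connected, since different components can be treated separately. Client $i$ has $N_i$ samples and block $r$ has dimension $N_r$. Put $n=\sum_iN_i$ and $d=\sum_rN_r$. The training loss is $f=\sum_i(N_i/n)f_i$.

In round $t$, a cohort $S_t$ is sampled. Each $i\in S_t$ starts from the server model $x_t\in\mathbb R^d$ and takes $\tau$ minibatch SGD steps of size $\eta_t$ on $f_i$, which gives a displacement $\Delta_i$. The server updates block $r$ by

$$
x_{t+1,r}=x_{t,r}+\sum_{i\in S_t\cap C_r}\alpha_{ir}(S_t)\,\Delta_{i,r}.\tag{1}
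$$

*Component-wise FedAvg* uses the dataset-size weights of [17] within each block:

$$
\alpha_{ir}(S)=\frac{N_i}{\sum_{j\in S\cap C_r}N_j}.\tag{2}
$$

We allow any nonnegative weights in (1) unless (2) is specified. Set $\alpha_{ir}(S)=0$ for $i\notin S$, and define the expected weights $w_{ir}=\mathbb E\,\alpha_{ir}(S_t)$.

We call positive edge weights **balanced** if $w_{ir}=a_ib_r$ for some positive numbers $a_i,b_r$. Equivalently, every cycle $i_1,r_1,\dots,i_\ell,r_\ell$ of $\mathcal G$ satisfies

$$
\prod_{j=1}^{\ell}\frac{w_{i_jr_j}}{w_{i_{j+1}r_j}}=1,\qquad i_{\ell+1}=i_1.\tag{3}
$$

For balanced weights, the expected update is, to first order in $\eta_t$, a block-rescaled gradient step on $\sum_ia_if_i$.

### 3.2 Convergence Analysis of the Server Model

We keep $\mathcal G$ and $\tau$ fixed and let a size parameter $N$ grow.

**Assumption 3.1.** The losses are $f_i(x)=\frac1{2N_i}\|Z_i(x-x^\natural)\|^2$ for a common $x^\natural$. The matrix $Z_i\in\mathbb R^{N_i\times d}$ has standard Gaussian entries in the blocks held by $i$, and zeros elsewhere. All entries are independent.

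**Assumption 3.2.** Cohorts are i.i.d., and minibatches are drawn uniformly and independently. The step sizes are positive and fixed in advance, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

**Assumption 3.3.** As $N\to\infty$, we have $N_u/N\to\nu_u>0$ for every vertex, and $\omega^N_{ir}:=Nw_{ir}/N_i\to\omega_{ir}>0$ for every edge.

Assumption 3.2 covers the schedule $\eta_t\propto1/(t+1)$ considered in [15]. For rule (2) with a fixed cohort law, the second half of Assumption 3.3 follows from the first whenever every client can be sampled.

Let $X\in\mathbb R^{n\times d}$ be the stack of the matrices $Z_i/\sqrt N$. Let $Y$ be obtained by multiplying the $(i,r)$ block of $X$ by $\omega^N_{ir}$. To first order, the expected update is $-\tau\eta_tM(x_t-x^\natural)$, where

$$
M=Y^\top X .
$$

Write $\omega_{ri}=\omega_{ir}$. For $\operatorname{Re}\zeta>0$, the system

$$
g_u=\Big(\zeta+\sum_{v\sim u}\omega_{uv}\nu_vg_v\Big)^{-1}\tag{4}
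$$

has a unique solution with all $\operatorname{Re}g_u>0$ (Lemma A.1). Put $\sigma_{ir}=1$ and $\sigma_{ri}=\omega_{ir}^2$ on the edges, and $\sigma_{uv}=0$ otherwise. Let $\rho(\zeta)$ be the spectral radius of the $(K+R)\times(K+R)$ matrix

$$
B_{uv}(\zeta)=|g_ug_v|\,\sigma_{uv}\,\nu_v,
$$

and define

$$
\rho_*=\sup\{\rho(\zeta):\ \zeta\ne0,\ |\arg\zeta|\le\pi/4\}.
$$

**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold. There is $c>0$ such that, for all large $N$, the following holds with probability at least $1-e^{-cN}$ over the data.*

1. *If $\rho_*<1$, every nonzero eigenvalue of $M$ has positive real part. From every initialization, $f(x_t)\to0$ almost surely.*
2. *If $\rho_*>1$, at least $cN$ eigenvalues of $M$ have real part at most $-c$. From Lebesgue-almost every initialization, $f(x_t)\to\infty$ almost surely.*

Here "almost surely" refers to the sampling of cohorts and minibatches. The number $\rho_*$ does not depend on $\tau$, the batch size, or the schedule. Hence ***a smaller learning rate does not remove the divergence.*** The theorem does not conflict with the bound of [15], which assumes full participation. It is proved in Appendix A.2.

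## 4 Which Systems Diverge

### 4.1 Divergence at the Interpolation Threshold

Call $\nu$ *critical* if there are numbers $\xi^0_{ir}>0$ on the edges of $\mathcal G$ that sum to $\nu_u$ at every vertex $u$. This says that samples can be paired with parameters in a way that uses every edge. In particular, $n/d\to1$. Any dataset sizes can be completed to a critical vector, for example by taking $\nu_r=\sum_{i\sim r}\nu_i/\deg(i)$.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold.*

1. *If $w$ is balanced at a given $N$, then for almost all data and every initialization, $f(x_t)\to0$ almost surely.*
2. *If $\omega$ is not balanced and $\nu$ is critical, then $\rho_*>1$ throughout a neighborhood of $(\nu,\omega)$.*

This neighborhood contains both underparameterized and overparameterized problems. The proof is in Appendix A.3.

### 4.2 Balance and the Ownership Graph

Rule (2) gives the same weights to blocks with the same owners. Let $\overline{\mathcal G}$ be the graph obtained by merging such blocks.

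**Theorem 4.2.**

1. *If $\overline{\mathcal G}$ is a tree, rule (2) is balanced for all dataset sizes and all cohort laws that can sample every client.*
2. *Let cohorts be uniform subsets of size $m$. For $m=1$ and $m=K$, rule (2) is balanced. If $2\le m<K$ and $\overline{\mathcal G}$ has a cycle, it is unbalanced for all dataset sizes outside the zero set of a nonzero polynomial.*
3. *Let cohorts be uniform pairs, let $K\ge3$, and suppose some block is held by all clients. Then (2) is balanced if and only if, for every $C_r\neq\{1,\dots,K\}$, the clients in $C_r$ have equal dataset sizes.*
4. *Suppose $\overline{\mathcal G}$ has a cycle. Every rule that gives the sampled owners of each block positive weights summing to one is unbalanced for some cohort law.*

The proof is in Appendix A.4. Part 3 covers an architecture with always-active shared layers and two uniformly sampled clients per round, and so applies to the layout of [15]. With size weights, two clients of different sizes that share a non-universal block are enough to break balance. Part 4 shows that no other positive averaging rule is safe for all cohort laws.

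**Remark:** Balance is restored by not renormalizing within blocks. If $\alpha_{ir}(S)=N_i/\sum_{j\in S}N_j$, then $w_{ir}$ does not depend on $r$, whatever the cohort law. Multiplying by a deterministic factor for each block, as FedSubAvg [9] does, preserves balance. Equal weights under uniform sampling are also balanced, by symmetry.

## 5 Worked Examples

**Three Clients:** The mechanism is already visible with two scalar blocks $x,y$. Take dataset sizes $(1,9,3)$ and uniform pairs. Let all clients hold $x$, and let the first two hold $y$. The expected weights are $(7,33,20)/60$ for $x$ and $(22,38)/60$ for $y$. For $f_1=\frac12(2x+y)^2$, $f_2=\frac12(x+y)^2$ and $f_3=0$, the mean update matrix is

$$
\frac1{60}\begin{pmatrix}61&47\\82&60\end{pmatrix}.
$$

Its determinant is negative, so it has a negative eigenvalue.

**A Closed-Form Boundary:** Index both clients and blocks by $\mathbb Z_K$. Let $C_r=r+C$, and let the cohort be a uniform translate of a fixed set $S$. Take all $\nu_i=\nu$ and all $\nu_r=\delta$, so that (2) is an unweighted average. Then $\omega_{ir}=\omega_{i-r}$. Put

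$$
\Omega=\sum_{j\in C}\omega_j,\qquad \Theta=\frac{|C|\sum_{j\in C}\omega_j^2}{\Omega^2}\ge1 .
$$

By uniqueness, $g$ is constant on each side of $\mathcal G$. With $y=\sqrt{\nu\delta}\,\Omega\,g_ig_r$, we have $\rho^2=\Theta|y|^2$, and (4) gives

$$
y+\frac1y=\frac{\zeta^2/\Omega+\nu+\delta}{\sqrt{\nu\delta}} .
$$

In the sector, the right side avoids $[-2,2]$, and $y\to0$ at infinity. Hence $|y|<1$. Taking real parts gives $|y|+1/|y|\ge(\nu+\delta)/\sqrt{\nu\delta}$, with equality in the limit $\zeta\to0$. Therefore

$$
\rho_*^2=\Theta\cdot\min\{\delta/\nu,\ \nu/\delta\}.
$$

Training diverges when the limit of $d/n$ lies in $(1/\Theta,\Theta)$, and converges when it lies outside $[1/\Theta,\Theta]$.

For $C=\{-1,0,1\}$, $S=\{0,1\}$ and $K\ge4$, the weights are proportional to $(3,2,3)$, so $\Theta=33/32$. The window can also be arbitrarily wide. Take $K=3m$ with $m\ge2$, $S=\{1,\dots,m\}$ and $C=S\cup\{2m\}$. Exactly $3m-1$ cohorts meet $C$, and in $m$ of them client $2m$ is the only owner. Hence $\Theta>(m+1)/9$.

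## 6 Conclusion and Future Work

We found the exact boundary between convergence and divergence of component-wise averaging on Gaussian least squares. Divergence is caused by cycles of the ownership graph along which the expected weights are inconsistent. Our results concern SGD on a linear model, and make no claim about the AdamW fine-tuning runs of [15]. Adaptive optimizers, correlated features, and the borderline case $\rho_*=1$ remain open.

## Appendix A: Analysis

The constants $c,C>0$ do not depend on $N$. We use the following published results.

**(F1) Gaussian concentration.** An $\ell$-Lipschitz function $\Psi$ of a standard Gaussian vector satisfies $\mathbb Ee^{s\Psi}\le e^{s\mathbb E\Psi+s^2\ell^2/2}$. Also, $\|X\|,\|Y\|\le C$ with probability at least $1-e^{-N}$.

**(F2) Anti-concentration [5].** A nonzero polynomial $q$ of degree at most two in a standard Gaussian vector satisfies $\mathbb P(|q|\le\varepsilon\|q\|_{L^2})\le C\sqrt\varepsilon$, with $C$ universal. For complex $q$, apply this to whichever of the real and imaginary parts has the larger norm.

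**(F3) Comparison with the free model [4, Theorem 1.2].** Let $H=H_0+\sum_e\gamma_eH_e$, with Hermitian $D\times D$ coefficients and independent standard real Gaussians $\gamma_e$. Let $H_{\rm free}=H_0\otimes1+\sum_eH_e\otimes s_e$, with $(s_e)$ a free semicircular family. Put $\varsigma^2=\|\sum_eH_e^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $H$. With probability at least $1-e^{-t^2}$, every eigenvalue of $H$ lies within $C(\sqrt{\upsilon\varsigma}\,(\log D)^{3/4}+\upsilon t)$ of the spectrum of $H_{\rm free}$.

### A.1 Lemmas

For $\operatorname{Re}\zeta>0$, define

$$
L=L(\zeta)=\begin{pmatrix}\zeta I_n&-X\\Y^\top&\zeta I_d\end{pmatrix},\qquad\text{so that}\qquad\det L=\zeta^{n-d}\det(\zeta^2I+M).\tag{5}
$$

Its index set $\mathcal V$ contains $N_u$ indices of each *type* $u$. Two indices are *adjacent* if their types are adjacent in $\mathcal G$. Let $\sigma^N$ be defined like $\sigma$, with $\omega^N$ in place of $\omega$. For adjacent $a,b$ of types $u,v$,

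$$
\mathbb EL_{ab}^2=\sigma^N_{uv}/N,\qquad \mathbb EL_{ab}L_{ba}=-\omega^N_{uv}/N .
$$

For $U\subseteq\mathcal V$, let $P(U)$ be the expected principal minor of $L$ on $U$. Only fixed points and transpositions contribute to this expectation. So $P(U)$ is a sum over the matchings in $U$, with weight $\omega^N_{uv}/N$ for each edge and $\zeta$ for each unmatched index.

A *configuration* $(V,\psi)$ consists of a set $V\subseteq\mathcal V$ and an injection $\psi$ from a subset of $V$ into $V$ that sends each index to an adjacent one. Its *defect* is $|V|-|\operatorname{dom}\psi|$, and its *weight* is

$$
\operatorname{wt}(V,\psi)=|P(\mathcal V\setminus V)|^2\prod_{a\in\operatorname{dom}\psi}\mathbb EL_{a\psi(a)}^2 .
$$

Let $Q=Q(\zeta)$ be the total weight of the configurations of defect zero.

**Lemma A.1.** *System (4) has a unique solution with positive real parts, and it is continuous in $(\zeta,\nu,\omega)$. Each $P(U)$ is nonzero. The ratios $G(U,a)=P(U\setminus a)/P(U)$ satisfy $1/C\le|G(U,a)|\le1/\operatorname{Re}\zeta$, locally uniformly in $\zeta$. If $a$ has type $u$ and $|\mathcal V\setminus U|=o(N)$, then $G(U,a)\to g_u$.*

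**Lemma A.2.** *We have $\mathbb E|\det L|^2\ge Q$. For each $\varepsilon>0$ there is $\kappa>0$ such that $\mathbb E\det(L^*L+\kappa^2I)\le e^{\varepsilon N}Q$ for all large $N$.*

**Lemma A.3.** *For each $\zeta$ and $\varepsilon>0$ there is $c>0$ such that, for all large $N$,*

$$
\mathbb P\big(\,|\log|\det L|^2-\log Q|>\varepsilon N\big)\le e^{-cN}.
$$

**Lemma A.4.** *We always have $Q\ge|P(\mathcal V)|^2$. If $\zeta$ is real and large enough, then $Q\le e^{o(N)}|P(\mathcal V)|^2$. If $\rho(\zeta)>1$, then $Q\ge e^{cN}|P(\mathcal V)|^2$ for all large $N$.*

**Lemma A.5.** *Fix $N$. The following holds for almost all data. If every nonzero eigenvalue of $M$ has positive real part, then $f(x_t)\to0$ almost surely for every $x_0$. If some eigenvalue has negative real part, then $f(x_t)\to\infty$ almost surely for almost every $x_0$.*

#### A.1.1 Proof of Lemma A.1

This is the standard contraction argument [2, 14], applied to the recursion of [13]. The right side of (4) defines a map $T$ from $\{\operatorname{Re}g_u\ge0,\ |g_u|\le1/\operatorname{Re}\zeta\}$ into a compact subset of this set with positive real parts. Consider

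$$
\mathsf d(z,z')=\frac{|z-z'|^2}{\operatorname{Re}z\,\operatorname{Re}z'} .
$$

This quantity is invariant under inversion. By Cauchy–Schwarz, its value on a positive linear combination of pairs is at most its largest value on those pairs. On bounded sets, adding $\zeta$ multiplies it by a factor bounded away from one. Thus $T$ strictly contracts $\max_u\mathsf d$, and its iterated images shrink to a unique fixed point. Continuity follows from uniqueness and compactness.

Splitting the matchings according to the partner of $a$ gives

$$
G(U,a)^{-1}=\zeta+\sum_{b\in U,\ b\sim a}\frac{\omega^N_{uv}}N\,G(U\setminus a,b),\tag{6}
$$

where $v$ is the type of $b$. Induction on $|U|$ shows that $P(U)\ne0$ and $\operatorname{Re}G>0$. Both bounds then follow from (6).

Let $\mathcal K_u$ be the set of limit points of $G(U,a)$ along sequences as in the lemma. The term $G(U\setminus a,b)$ depends on $b$ only through its type. By (6), each point of $\mathcal K_u$ is therefore $T(g')_u$ for some $g'\in\prod_v\mathcal K_v$. Strict contraction forces $\mathcal K_u=\{g_u\}$. ∎

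#### A.1.2 Proof of Lemma A.2

*Expanding the minors.* By the Cauchy–Binet formula,

$$
\det(L^*L+\kappa^2I)=\sum_{|I|=|J|}\kappa^{2|I|}\,|\det L[I^c,J^c]|^2 .
$$

Expand a minor over the bijections $I^c\to J^c$. Each bijection consists of fixed points, cycles, and directed paths from $J\setminus I$ to $I\setminus J$. In every two-cycle, write $X_{ab}^2=(X_{ab}^2-1/N)+1/N$. Summing over the fixed points and the constant parts gives

$$
\det L[I^c,J^c]=\sum_{(V,\psi)}\pm L_\psi\,P(\mathcal V\setminus V).
$$

The sum runs over the configurations with $V\setminus\operatorname{dom}\psi=I$ and $V\setminus\operatorname{ran}\psi=J$. Here $L_\psi$ is the product $\prod_aL_{a\psi(a)}$ with each square $X_{ab}^2$ centered.

Each $L_\psi$ is a multiple of a product of Hermite polynomials. Two terms are therefore orthogonal unless they have the same undirected multigraph. The sets $I,J$ fix the directions of the paths, so such terms differ only by reversing cycles. Reversing a cycle multiplies a term by a positive number. Also, $\mathbb E(X_{ab}^2-1/N)^2=2/N^2$.

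Let $\operatorname{cyc}\psi$ be the number of cycles, including two-cycles. The cross terms are nonnegative, and Cauchy–Schwarz bounds them within each class. This gives

$$
\sum\operatorname{wt}(V,\psi)\le\mathbb E|\det L[I^c,J^c]|^2\le\sum2^{\operatorname{cyc}\psi}\operatorname{wt}(V,\psi).
$$

The case $I=J=\emptyset$ proves the first claim.

*Counting by types.* Let $p_u$ be the number of indices of type $u$ in $V$, and let $k_{uv}$ be the number of arcs of $\psi$ from type $u$ to type $v$. Put $k_u^+=\sum_vk_{uv}$ and $k_u^-=\sum_vk_{vu}$. Writing $(p)_k$ for the falling factorial, the configurations with data $(p,k)$ have total weight

$$
W(p,k)=\prod_u\binom{N_u}{p_u}(p_u)_{k_u^+}(p_u)_{k_u^-}\ \prod_{(u,v):\,u\sim v}\frac{(\sigma^N_{uv}/N)^{k_{uv}}}{k_{uv}!}\ \cdot|P(\mathcal V\setminus V)|^2 .\tag{7}
$$

To average $2^{\operatorname{cyc}\psi}$ over these configurations, condition on $V$, on the tails with their target types, and on the set of heads. Reveal the arcs one at a time. When $h$ heads of the required type remain, at most one of them closes a cycle. The average is thus at most

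$$
\prod_u\prod_{h=1}^{N_u}(1+1/h)=\prod_u(N_u+1).
$$

There are only polynomially many pairs $(p,k)$. Writing $j=\sum p_u-\sum k_{uv}$ for the defect, we obtain

$$
\mathbb E\det(L^*L+\kappa^2I)\le N^{C}\max_{p,k}\kappa^{2j}W(p,k).\tag{8}
$$

*Removing the defect.* The integer flow $k$ has total excess $\sum_u(k_u^+-k_u^-)_+\le\sum_u(p_u-k_u^-)=j$. Deleting at most $j$ simple paths of $\mathcal G$ therefore leaves an integer circulation $k'\le k$. Put $p'_u=\sum_vk'_{uv}$. Then $(p',k')$ has defect zero, so $W(p',k')\le Q$. Moreover, $(p',k')$ differs from $(p,k)$ by $O(j)$.

By Lemma A.1, this change multiplies the last factor of (7) by $e^{O(j)}$. In the other factors, the powers of $N$ cancel in Stirling's formula. Their logarithm is $N\Phi+O(\log N)$, where $\Phi$ is a continuous function of $(N_u/N,\,p/N,\,k/N,\,\sigma^N)$ on a compact set.

Hence $W(p,k)\le e^{CN}Q$ always. By uniform continuity, there is also $\beta>0$ such that $W(p,k)\le e^{\varepsilon N/2}Q$ whenever $j\le\beta N$. Choose $\kappa<1$ with $\kappa^{2\beta}\le e^{-C}$ and apply (8). ∎

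#### A.1.3 Proof of Lemma A.3

We first show that $F=\log|\det L|^2$ concentrates. As a function of one row of $X$, $\det L$ is a polynomial of degree at most two. It is nonzero for almost all values of the other rows, since $\det L\ne0$ at $X=0$.

Let $\mathbb E_a$ denote integration over row $a$. By (F2) and Markov's inequality, $F-\mathbb E_aF$ has exponential tails with universal constants, conditionally on the other rows. So $\mathbb E_ae^{s(F-\mathbb E_aF)}\le e^{Cs^2}$ for $|s|\le c$.

Reveal the rows in order. The $a$-th martingale increment of $F$ is a conditional expectation of $F-\mathbb E_aF$. By Jensen's inequality, it satisfies the same bound given the earlier rows. Chernoff's bound now gives

$$
\mathbb P(|F-\mathbb EF|>\varepsilon N)\le2e^{-cN\min(\varepsilon,\varepsilon^2)}.\tag{9}
$$

Next let $\Psi=\log\det(L^*L+\kappa^2I)\ge F$. The map $s\mapsto\log(s^2+\kappa^2)$ is $1/\kappa$-Lipschitz, so $\Psi$ is $\sqrt{n+d}/\kappa$-Lipschitz in the Frobenius norm of $L$. It is therefore $C/\kappa$-Lipschitz in the standard Gaussian entries of the $Z_i$. By (F1), Jensen's inequality and Lemma A.2,

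$$
\mathbb E|\det L|^4\le\mathbb Ee^{2\Psi}\le C_\kappa(\mathbb Ee^\Psi)^2\le C_\kappa e^{2\varepsilon N}Q^2 .
$$

Since $\varepsilon$ is arbitrary and $\mathbb E|\det L|^2\ge Q$, the Paley–Zygmund inequality gives $\mathbb P(e^F\ge Q/2)\ge e^{-o(N)}$. Together with (9), this forces $\mathbb EF\ge\log Q-o(N)$. Jensen's inequality and Lemma A.2 give $\mathbb EF\le\log Q+o(N)$. The claim now follows from (9). ∎

#### A.1.4 Proof of Lemma A.4

The empty configuration gives the first claim. For defect zero, (7) becomes

$$
\frac{W(p,k)}{|P(\mathcal V)|^2}=\prod_u(N_u)_{p_u}\,p_u!\ \prod_{(u,v):\,u\sim v}\frac{(\sigma^N_{uv}/N)^{k_{uv}}}{k_{uv}!}\cdot\left|\frac{P(\mathcal V\setminus V)}{P(\mathcal V)}\right|^2 .\tag{10}
$$

We have $p_u!/\prod_vk_{uv}!\le(K+R)^{p_u}$. For real $\zeta$, Lemma A.1 therefore bounds (10) by $(C/\zeta^2)^{|V|}$, with $C$ independent of $\zeta$. This is at most one for large $\zeta$. Summing over the polynomially many pairs $(p,k)$ proves the second claim.

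Now suppose $\rho=\rho(\zeta)>1$. The matrix $B$ is irreducible. Let $l,q$ be its left and right Perron vectors, normalized by $l^\top q=1$. Then

$$
\pi_{uv}=l_uB_{uv}q_v/\rho
$$

is a circulation of total mass one, with vertex masses $\pi_u=l_uq_u$. Fix a small $t>0$. Rounding a cycle decomposition of $tN\pi$ gives an integer circulation $k=tN\pi+O(1)$. Take $p_u=\sum_vk_{uv}$.

Apply Stirling's formula and Lemma A.1 to (10). Up to an error of $tN\epsilon(t)+o(N)$, where $\epsilon(t)\to0$ as $t\to0$, its logarithm equals

$$
tN\sum_{u,v}\pi_{uv}\log\frac{B_{uv}\pi_u}{\pi_{uv}}=tN\sum_{u,v}\pi_{uv}\log\frac{\rho\,q_u}{q_v}=tN\log\rho .
$$

A sufficiently small fixed $t$ proves the third claim. ∎

#### A.1.5 Proof of Lemma A.5

*Reduction to a matrix product.* The residual $e_t=X(x_t-x^\natural)$ lies in $E=\operatorname{range}X$, and $f(x_t)=N\|e_t\|^2/(2n)$. Each local displacement is linear in $e_t$. With $h_t=\tau\eta_t$, we have

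$$
e_{t+1}=T_te_t,\qquad T_t=I-h_tA_t+O(h_t^2),
$$

where the $A_t$ are bounded and i.i.d., with mean $A=XY^\top$. All these maps preserve $E$. For each of the countably many choices of round, cohort and minibatches, $\det T_t$ is a polynomial in $X$ that equals one at $X=0$. So all the $T_t$ are invertible for almost all data.

Let $k$ be the size of a maximum matching in $\mathcal V$. Then $\dim E\le k$. By Cauchy–Binet, the sum of the $k\times k$ principal minors of $M$ has positive expectation. Being a polynomial in the data, this sum is almost surely nonzero. Hence $M$, and therefore $A$, has at least $k$ nonzero eigenvalues. The corresponding generalized eigenspaces of $A$ lie in $E$. It follows that the spectrum of $A|_E$ is exactly the nonzero spectrum of $M$. From now on we restrict all maps to $E$.

*Averaging over windows.* Let $t_j$ be the first $t$ with $\sum_{s<t}h_s\ge j$, and put $\Pi_j=T_{t_{j+1}-1}\cdots T_{t_j}$. The martingale $\sum_th_t(A_t-A)$ is bounded in $L^2$, so its tails tend to zero almost surely.

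Within a window, the partial products $U_t$ are bounded and have increments $O(h_t)$. Summation by parts gives

$$
U_t=I-\sum_{s=t_j}^{t-1}h_sAU_s+o(1),
$$

uniformly over the window as $j\to\infty$. By Gronwall's inequality, $\Pi_j\to e^{-A}$ almost surely. If the spectrum of $A$ lies in the open right half-plane, then $e^{-A}$ is a strict contraction in a suitable norm, and so $e_t\to0$.

*The unstable case.* Choose $\beta>1$ below the spectral radius of $e^{-A}$ and different from the moduli of its eigenvalues. Split $E=E_+\oplus E_-$ according to whether these moduli exceed $\beta$. In suitable norms, $e^{-A}$ expands $E_+$ by a factor greater than $\beta$ and has norm less than $\beta$ on $E_-$.

For large $j$, the map $\Pi_j$ therefore preserves the cone $\{|e_+|\ge|e_-|\}$ and multiplies $|e_+|$ by at least $\beta$ on it. The earlier factors are invertible. So $\Gamma_j=\Pi_j\cdots\Pi_0$ satisfies $\liminf_j\|\Gamma_j\|^{1/j}\ge\beta$.

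For a standard Gaussian vector $e\in E$, we have $\mathbb P(\|\Gamma_je\|\le j^{-2}\|\Gamma_j\|)\le j^{-2}$. By Borel–Cantelli and Fubini, $\|\Gamma_je_0\|\to\infty$ almost surely for almost every $e_0$. Products within a window are bounded, so $\|e_t\|\to\infty$ along all $t$. Finally, $x_0\mapsto e_0$ is an affine surjection onto $E$, so it pulls null sets back to null sets. ∎

### A.2 Proof of Theorem 3.4

By Lemma A.5, it suffices to prove the statements about eigenvalues.

**Part 1.** Let $\zeta\ne0$ with $|\arg\zeta|\le\pi/4$. Multiply $L$ on both sides by the diagonal matrix with entry $\sqrt{g_u}$ at each index of type $u$. This gives

$$
\widehat L=\operatorname{diag}(\zeta g_u)+\sum_e\gamma_eA_e,\qquad A_e=\frac{\sqrt{g_i}\sqrt{g_r}}{\sqrt N}\big(-E_{ab}+\omega^N_{ir}E_{ba}\big).
$$

Here $e=(a,b)$ ranges over the adjacent pairs of types $(i,r)$, the $E_{ab}$ are matrix units, and $\gamma_e=\sqrt NX_{ab}$.

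Since $B_{ir}B_{ri}\le\rho_*^2$, the products $g_ig_r$ are bounded on the edges, uniformly in $\zeta$. So are the numbers

$$
\zeta g_u=1-\sum_{v\sim u}\omega_{uv}\nu_vg_ug_v .\tag{11}
$$

We invert the free version of $\widehat L$ by a Fock space factorization, in the spirit of [16]. Realize $s_e=\ell_e+\ell_e^*$, where $\ell_e^*\ell_{e'}=\delta_{ee'}$. Put $\mathsf c=\sum_eA_e\otimes\ell_e$ and $\mathsf a=\sum_eA_e\otimes\ell_e^*$. We have $A_e^2=-(g_ig_r\omega^N_{ir}/N)(E_{aa}+E_{bb})$, so (11) gives

$$
(1+\mathsf a)(1+\mathsf c)=1+\sum_eA_e^2+\mathsf a+\mathsf c=\widehat L_{\rm free}+o(1)
$$

in operator norm, uniformly in $\zeta$. Moreover,

$$
\|\mathsf a^k\|^2=\|\Phi_1^k(I)\|,\qquad\|\mathsf c^k\|^2=\|\Phi_2^k(I)\|,
$$

where $\Phi_1(D)=\sum_eA_eDA_e^*$ and $\Phi_2(D)=\sum_eA_e^*DA_e$.

Both maps preserve the diagonal matrices that are constant on each type. On this space, up to $o(1)$, they act as $B$ and as $(\operatorname{diag}(\nu)\,B\operatorname{diag}(\nu)^{-1})^\top$. These matrices have fixed size, bounded entries, and spectral radius at most $\rho_*<1$. By Schur triangularization, their powers tend to zero uniformly in $\zeta$. Hence $\|\mathsf a^k\|,\|\mathsf c^k\|\le1/2$ for some fixed $k$ and all large $N$. Neumann series now give $\|\widehat L_{\rm free}^{-1}\|\le C_0$, uniformly in $\zeta$.

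Apply (F3) to the Hermitian matrix with off-diagonal blocks $\widehat L$ and $\widehat L^*$. It has $\varsigma=O(1)$ and $\upsilon=O(N^{-1/2})$. Take $t$ to be a small multiple of $\sqrt N$. For each $\zeta$, the least singular value of $\widehat L$ is then at least $1/(2C_0)$ with probability $1-e^{-cN}$.

On the event $\|X\|\le C$, the matrix $\widehat L$ is a Lipschitz function of the finitely many bounded parameters $\zeta g_u$ and $\sqrt{g_i}\sqrt{g_r}$. A union bound over a fixed finite net of their values shows that $\widehat L$ is invertible for all $\zeta$ in the sector simultaneously. By (5), $M$ has no nonzero eigenvalue in the closed left half-plane.

**Part 2.** By continuity, $\rho(\zeta_0)>1$ for some $\zeta_0$ in the open sector $\mathbb S=\{\zeta\neq0:|\arg\zeta|<\pi/4\}$. By (F1), $\|M\|\le C_1$ with probability at least $1-e^{-N}$. Fix a real $\zeta_1$ that is large enough for Lemma A.4 and satisfies $\zeta_1^2\ge C_1+1$.

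Suppose the claim fails. Then for every $j$ there is $N\ge j$ for which the event

$$
\{\text{fewer than }N/j\text{ eigenvalues of }M\text{ have real part}\le-1/j\}
$$

has probability greater than $e^{-N/j}$. Call these eigenvalues *exceptional*.

Fix a countable dense subset of $\mathbb S$ containing $\zeta_0$ and $\zeta_1$. The failure probabilities in Lemma A.3 are exponentially small. By a diagonal argument, we can therefore pick one realization from each event, for large $j$, such that $\|M\|\le C_1$ and

$$
\log|\det L(\zeta)|^2=\log Q(\zeta)+o(N)\tag{12}
$$

at every point of the dense subset. For these realizations, write

$$
\frac1N\log\left|\frac{\det L(\zeta)}{P(\mathcal V)}\right|=h_j(\zeta)+b_j(\zeta),\qquad b_j(\zeta)=\frac1N\sum_{\lambda\text{ exceptional}}\log|\zeta^2+\lambda| .
$$

By (5) and Lemma A.1, on each compact subset of $\mathbb S$ the functions $h_j$ are eventually harmonic and uniformly bounded. Along a subsequence, they converge to a harmonic function $h$ on $\mathbb S$.

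There are $o(N)$ exceptional eigenvalues, so $b_j(\zeta)\le o(1)$ at each point. By (12) and Lemma A.4, $h\ge0$ on $\mathbb S$ and $h(\zeta_0)>0$. On the other hand, $b_j(\zeta_1)\ge0$, so the same two results give $h(\zeta_1)\le0$. This contradicts the minimum principle. ∎

### A.3 Proof of Theorem 4.1

If $w$ is balanced, then $M=D_1X^\top D_2X$ for positive diagonal matrices $D_1,D_2$. This matrix is similar to a positive semidefinite one, so Part 1 follows from Lemma A.5.

For Part 2, take real $\zeta\in(0,1]$, so that all $g_u>0$. By (4), the vector $y=\log g$ is a critical point, and hence a minimizer, of the convex function

$$
\sum_{i\sim r}\Big(\nu_i\nu_r\omega_{ir}e^{y_i+y_r}-\xi^0_{ir}(y_i+y_r)\Big)+\zeta\sum_u\nu_ue^{y_u}.
$$

Comparing with $y=0$ shows that each $y_i+y_r$ with $i\sim r$ is bounded, uniformly in $\zeta$. Since $\mathcal G$ is connected, the $g_i$ are comparable to one another, and so are the $g_r$. Multiply (11) by $\nu_u$ and sum over each side of $\mathcal G$. As $\sum_i\nu_i=\sum_r\nu_r$, this gives $\sum_i\nu_ig_i=\sum_r\nu_rg_r$. So all $g_u$ are bounded above and away from zero.

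Pass to a limit along a sequence $\zeta\downarrow0$. By (11), the limiting numbers $\xi_{ir}=\nu_i\nu_r\omega_{ir}g_ig_r>0$ sum to $\nu_u$ at each vertex. The limiting matrix $B$ satisfies $\nu_iB_{ir}=\xi_{ir}/\omega_{ir}$ and $\nu_rB_{ri}=\xi_{ir}\omega_{ir}$. Let $\rho$ be its spectral radius and $q$ its right Perron vector. Then

$$
\rho\sum_u\nu_u=\sum_u\nu_u\frac{(Bq)_u}{q_u}=\sum_{i\sim r}\xi_{ir}\left(\frac{q_r}{\omega_{ir}q_i}+\frac{\omega_{ir}q_i}{q_r}\right)\ge2\sum_{i\sim r}\xi_{ir}=\sum_u\nu_u .
$$

Equality would force $\omega_{ir}=q_r/q_i$ on every edge, and $\omega$ would be balanced. Hence $\rho(\zeta)>1$ for some small $\zeta>0$. By Lemma A.1, this inequality persists at the same $\zeta$ for all nearby $(\nu,\omega)$. ∎

### A.4 Proof of Theorem 4.2

We write $\nu_i$ for the dataset sizes, since (2) is invariant under scaling.

**Part 1.** Condition (3) is vacuous on a tree. The resulting factorization extends to the merged blocks, which have identical weights.

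**Part 2.** For $m=1$ we have $w_{ir}=1/K$. For $m=K$ we have $w_{ir}=\nu_i/\sum_{j\in C_r}\nu_j$. Both are balanced.

Let $2\le m<K$. The product in (3) is a rational function of the sizes, so it suffices to find a cycle on which it is not identically one.

We first show that $w_{ir}/w_{jr}$ depends on $\nu_k$ whenever $i,j,k\in C_r$ are distinct. Send the sizes of all other owners to zero, and then send $\nu_k$ to zero or to infinity. The ratio tends to

$$
\frac{\nu_i+(1-\beta)\nu_j}{\nu_j+(1-\beta)\nu_i},\tag{13}
$$

with $\beta=\frac{m-1}{K-1}$ in the first case and $\beta=\frac{m-1}{K-2}$ in the second. These limits differ when $\nu_i\ne\nu_j$.

Take a shortest cycle of $\overline{\mathcal G}$, with $\ell$ blocks. If $\ell=2$, the two owner sets differ, so some client $k$ off the cycle owns exactly one of its blocks. If $\ell\ge3$ and a block of the cycle has a third owner $k$, minimality gives the same conclusion. In both cases, exactly one factor of (3) depends on $\nu_k$.

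Otherwise $\ell\ge3$ and each block of the cycle has two owners. Each factor is then (13), with $\beta=\frac{m-1}{K-1}\in(0,1)$. Let $\nu_{i_j}/\nu_{i_{j+1}}\to\infty$ for all $j<\ell$. The product tends to $(1-\beta)^{2-\ell}\ne1$.

**Part 3.** Up to a common factor, $w_{ir}$ equals

$$
p_i=K-1-\sum_{k\in C_r\setminus\{i\}}\frac{\nu_k}{\nu_i+\nu_k}.
$$

On the same scale, the weight of $i\in C_r$ in the universal block is $p_i-q_i$, where $q_i=\sum_{k\notin C_r}\nu_k/(\nu_i+\nu_k)$.

Suppose $C_r$ is not universal and contains clients with $\nu_i>\nu_j$. Then $p_i>p_j>0$ and $0<q_i<q_j$. So $q_i/p_i\ne q_j/p_j$, which violates (3) on a four-cycle.

Conversely, suppose the owners of each non-universal block have equal sizes. By symmetry, they have equal weights both in that block and in the universal block. Taking $a_i$ to be the universal weights gives the factorization.

**Part 4.** Let $r,i,r'$ be consecutive vertices on a cycle of $\overline{\mathcal G}$. After swapping $r$ and $r'$ if necessary, there is a client $k\in C_{r'}\setminus C_r$. Give relative probability one to each of the cohorts $\{i\}$ and $\{i,k\}$, and relative probability $T$ to every other singleton. Then

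$$
\frac{w_{ir}}{w_{ir'}}=\frac2{1+\alpha_{ir'}(\{i,k\})}>1 .
$$

For every other client on the cycle, the ratio of its two weights tends to one as $T\to\infty$. So (3) fails for large $T$. ∎
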